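# Merging Convex Regularizers: Low-Rank Plus Sparse Recovery Meets Optimal Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compressive Principal Component Pursuit (CPCP) recovers a low-rank plus sparse matrix from few random measurements when the low-rank part is incoherent. We ask whether convex programming needs this assumption, or only CPCP does. We first prove that any countable family of convex regularizers can be merged into one. At every signal, its standard bound on the number of Gaussian measurements is at most a universal constant times one plus the bound for any member plus that member's code length. The proof uses optimal transport and a Gaussian sumset inequality. We then obtain a single norm on $n\times n$ matrices that, with high probability, exactly recovers any fixed sum of a rank-$r$ and an $s$-sparse matrix from $O(r(n+s)\log n)$ Gaussian measurements. The number drops to $O(nr+s\log n)$ when the two tangent spaces meet at an inverse-polynomial angle. In contrast, for every weight, CPCP needs order $n^{3/2}$ measurements on some instance with $r=1$ and $s=n$. Our positive results are existence theorems: we give no efficient way to evaluate the norm, and it recovers the sum rather than the two summands.

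## 1. Introduction

Let $\mathcal M(r,s)$ be the set of $n\times n$ matrices $M_0=L_0+S_0$ with $\operatorname{rank}(L_0)\le r$ and $\|S_0\|_0\le s$. One such matrix is observed through

$$b=\mathcal A[M_0]+\xi\in\mathbb R^p,\qquad \|\xi\|_2\le\eta, \tag{1.1}$$

where $\mathcal A$ is linear and $\xi$ absorbs any dense noise. We call $\mathcal A$ *Gaussian* if its matrix has i.i.d. $\mathcal N(0,1/p)$ entries. Without further assumptions the summands are not identifiable, but their sum still has only $O(nr+s)$ degrees of freedom. *Is there a convex regularizer, chosen before $\mathcal A$ is drawn, that recovers an arbitrary such sum from few measurements?*

The usual candidate is CPCP, whose noiseless form is

$$\min_{L,S}\ \|L\|_*+\lambda\|S\|_1\quad\text{s.t.}\quad \mathcal A[L+S]=b. \tag{1.2}$$

Mu, Zhang, Wright and Goldfarb [1] start from the recovery problem (1.1) and develop scalable Frank–Wolfe methods for the penalized and norm-constrained forms of (1.2). The justification for this relaxation rests on incoherence. With full observation this goes back to [2, 3]. In the compressive case, [4] proves recovery from $O((nr+s)\log^2n)$ measurements for incoherent $L_0$ and random $S_0$, and [5] allows arbitrary supports under a stronger incoherence condition. Without incoherence, $\mathcal M(r,s)$ need not even be closed [6].

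Behind this question lies a general one. If the support of $S_0$ were known, a good regularizer would be easy to design. So we have one good regularizer for each support, and we need to combine them. The standard combinations can be very lossy. Sums of norms can be far from optimal [7, 8]. CPCP is an infimal convolution, and we will see that it can need $n^2-1$ measurements for a matrix that the nuclear norm alone recovers from $O(n)$. Nonconvex decoders, on the other hand, pay only for the description length of the model [9, 10].

Earlier work on choosing a convex regularizer includes atomic norms [11], optimality with respect to restricted isometry conditions [12], regularizers fitted to a data distribution [13], and barriers for convex penalties under i.i.d. priors [14]. To our knowledge, none of these shows that convex regularizers can adapt to an arbitrary family of models.

In this paper we show that they can. For a convex function $f$ on $\mathbb R^N$ and a standard Gaussian vector $g$, let

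$$\Delta(f,x)=\mathbb E\operatorname{dist}(g,\partial f(x))^2. \tag{1.3}$$

This is the standard bound on the number of Gaussian measurements with which $f$ recovers $x$ [11, 15]. Given convex functions $f_i:\mathbb R^N\to\mathbb R$ and code lengths $\ell_i$ with $\sum_ie^{-\ell_i}\le1$, we prove that a single convex $f$ satisfies

$$\Delta(f,x)\le 800\min_i\big(\Delta(f_i,x)+\ell_i\big)+2\qquad\text{for every }x\in\mathbb R^N. \tag{1.4}$$

No relation among the $f_i$ is assumed, and the constant does not depend on $N$. The proof also identifies a nearly optimal regularizer for any finitely supported prior. The potential that optimally transports the prior to the Gaussian measure, after a fixed rescaling, minimizes the average of (1.3) up to a universal factor.

Applied to (1.1), this gives a norm $R$, depending only on $n$, for which

$$\min_X\ R(X)\quad\text{s.t.}\quad\|\mathcal A[X]-b\|_2\le\eta \tag{1.5}$$

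has the following guarantees with high probability over Gaussian $\mathcal A$. Here $1/\kappa$ is the sine of the smallest angle between the tangent space at $L_0$ and the support space of $S_0$.

| Matrices | Measurements | Frobenius error |
|---|---|---|
| any fixed $M_0\in\mathcal M(r,s)$ | $O(r(n+s)\log n)$ | $5\eta$ |
| any fixed $M_0\in\mathcal M(r,s)$ with $\kappa<\infty$ | $O(nr+s\log(n\kappa))$ | $5\eta$ |
| all of $\mathcal M(r,s)$ at once | $O((nr+s)\log(n/\varepsilon))$ | $5\eta+\varepsilon\Vert M_0\Vert_F$ |

The norm is obtained by a compactness argument, and we do not claim that (1.5) can be solved efficiently.

Section 2 collects the Gaussian tools. Section 3 treats finite priors, and Section 4 proves (1.4). Section 5 shows how CPCP fails without incoherence and proves the three guarantees above. Section 6 discusses what remains open.

## 2. Preliminaries

Throughout, $\gamma=\mathcal N(0,I_N)$, $\gamma_2=\mathcal N(0,2I_N)$ and $g\sim\gamma$. We write $\Pi_B$ for the projection onto a closed convex set $B$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_\infty$ is the largest absolute entry. The symbol $C_0$ denotes a universal constant that may change from line to line.

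### 2.1. Measurement bounds for a regularizer

Besides (1.3), we use

$$\delta(f,x)=\mathbb E\operatorname{dist}\big(g,\operatorname{cone}\partial f(x)\big)^2\le\Delta(f,x).$$

If $f$ is finite and $x$ does not minimize it, then $\delta(f,x)$ is the statistical dimension of the descent cone, which locates the phase transition for recovering $x$ [15].

**Lemma 2.1.** *Let $\mathcal A$ be Gaussian with $p\ge16(\delta(f,x)+1)$. With probability at least $1-e^{-p/32}$,*

$$\|\mathcal Ah\|_2\ge0.4\|h\|_2\quad\text{whenever } f(x+h)\le f(x). \tag{2.1}$$

*On this event, if $\|\mathcal Ax-b\|_2\le\eta$, every minimizer of $f$ over $\{x':\|\mathcal Ax'-b\|_2\le\eta\}$ is within $5\eta$ of $x$.*

*Proof.* Let $w=\mathbb E\sup_h\langle g,h\rangle$, where $h$ ranges over the normalized directions in (2.1). Each such $h$ has nonpositive inner product with $\operatorname{cone}\partial f(x)$, so $w\le\sqrt{\delta(f,x)}\le\sqrt p/4$. Gordon's inequality [16, 17] states that $\sqrt p\inf_h\|\mathcal Ah\|_2\ge\sqrt{p-1}-w-t$ with probability at least $1-e^{-t^2/2}$. Take $t=\sqrt p/4$. For the last claim, a minimizer $x+h$ satisfies $f(x+h)\le f(x)$ and $\|\mathcal Ah\|_2\le2\eta$. ∎

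### 2.2. Gaussian tools

**Concentration.** By the Gaussian Poincaré inequality, a 1-Lipschitz function of $g$ has variance at most 1. Together with Chebyshev's inequality, this gives

$$\mathbb P[\operatorname{dist}(g,B)\le a]\ge\tfrac12\quad\Longrightarrow\quad\mathbb E\operatorname{dist}(g,B)^2\le(a+\sqrt2)^2+1\le2a^2+5. \tag{2.2}$$

**Relative entropy.** We write $\mathrm{KL}(v\,\|\,Q)$ for the relative entropy of the law of $v$ with respect to $Q$. Since mutual information is nonnegative,

$$\mathrm{KL}((u,v)\,\|\,Q\otimes Q)\ge\mathrm{KL}(u\,\|\,Q)+\mathrm{KL}(v\,\|\,Q). \tag{2.3}$$

Talagrand's transport inequality [18] states that $v$ can be coupled with $g\sim\gamma$ so that

$$\mathbb E\|v-\sqrt2g\|_2^2\le4\,\mathrm{KL}(v\,\|\,\gamma_2). \tag{2.4}$$

**Subspaces.** For a subspace $V$, let $f_V=2\sqrt N\operatorname{dist}(\cdot,V)$. At $x\in V$, its subdifferential is the ball of radius $2\sqrt N$ in $V^\perp$. With probability at least $1/2$, both $\|g\|_2\le2\sqrt N$ and $\|\Pi_Vg\|_2\le2\sqrt{\dim V}$ hold. Hence (2.2) gives

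$$\Delta(f_V,x)\le8\dim V+5\qquad(x\in V). \tag{2.5}$$

**The nuclear norm.** Let $X=U\Sigma V^\top$ be the compact SVD of an $a\times a'$ matrix of rank at most $r$, where $r\ge1$. Let $T=\{UA^\top+BV^\top\}$ be the tangent space. The subdifferential of $\|\cdot\|_*$ at $X$ is $\{UV^\top+W:W\in T^\perp,\ \|W\|\le1\}$. A standard Gaussian matrix $G$ has $\mathbb E\|G\|\le\tau:=\sqrt a+\sqrt{a'}$. Clipping the singular values of $\mathcal P_{T^\perp}G$ at $\tau$ gives

$$\Delta(\tau\|\cdot\|_*,X)\le\dim T+\tau^2r+\min(a,a')\,\mathbb E(\|G\|-\tau)_+^2\le4r(a+a'). \tag{2.6}$$

## 3. Transport Regularizer for a Finite Prior

In this section we prove (1.4) on average over a finite prior. The subdifferentials of a convex function at different points overlap only in null sets, so signals compete for room in $\mathbb R^N$. We divide this room by giving each signal a subdifferential whose Gaussian measure equals its prior probability.

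A direct use of concentration then bounds $\Delta$ by the entropy of the prior. This is useless for continuous models, whose finite subsets have unbounded entropy. The remedy is to compare with another regularizer in such a way that the entropy cancels.

### 3.1. A Gaussian sumset inequality

Set $\sigma=\sqrt2-1$. The change of variables in the next proof is modeled on Ruzsa's triangle inequality and its entropic versions [19, 20].

**Lemma 3.1.** *Let $C$ be closed and convex with $\gamma(C)>0$, and let $B$ be nonempty, compact and convex. Then*

$$\mathbb E\operatorname{dist}(\sigma g,C)^2\le26\,\mathbb E\operatorname{dist}(g,B)^2+16\log\frac{\gamma_2(B+C)}{\gamma(C)}.$$

*Proof.* Let $y$ have the law of $\gamma$ conditioned on $C$, and let $z\sim\gamma$ be independent of $y$. Define

$$c=z-\Pi_Bz,\qquad w=y-c,\qquad u=w+z,\qquad v=w-z.$$

Put $D=\mathbb E\|c\|_2^2=\mathbb E\operatorname{dist}(g,B)^2$ and $K=\mathrm{KL}(v\,\|\,\gamma_2)$. Bars will denote means.

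*Step 1: $v$ is nearly Gaussian.* Since $c$ depends only on $z$, the map $(y,z)\mapsto(w,z)$ preserves Lebesgue measure. The density of $(w,z)$ relative to $\gamma\otimes\gamma$ is therefore $\gamma(C)^{-1}\exp\big((\|w\|_2^2-\|y\|_2^2)/2\big)$ on its support. The linear bijection $(w,z)\mapsto(u,v)$ carries $\gamma\otimes\gamma$ to $\gamma_2\otimes\gamma_2$. As $y$ and $c$ are independent,

$$\mathrm{KL}((u,v)\,\|\,\gamma_2\otimes\gamma_2)=-\log\gamma(C)+\tfrac12D-\langle\bar y,\bar c\rangle.$$

Moreover $u=y+\Pi_Bz$ lies in $B+C$, so $\mathrm{KL}(u\,\|\,\gamma_2)\ge-\log\gamma_2(B+C)$. By (2.3), $K$ is finite and

$$K\le\log\frac{\gamma_2(B+C)}{\gamma(C)}+\tfrac12D-\langle\bar y,\bar c\rangle.$$

We have $\bar y=\bar v+\bar c$, and (2.4) implies $\|\bar v\|_2^2\le4K$. Thus

$$-\langle\bar y,\bar c\rangle=-\langle\bar v,\bar c\rangle-\|\bar c\|_2^2\le\tfrac18\|\bar v\|_2^2+\|\bar c\|_2^2\le\tfrac12K+D.$$

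Combining the last two displays gives

$$K\le3D+2\log\frac{\gamma_2(B+C)}{\gamma(C)}. \tag{3.1}$$

*Step 2: removing $z$.* By (2.4), we may adjoin $g\sim\gamma$ to the probability space so that $\mathbb E\|v-\sqrt2g\|_2^2\le4K$. Since $y=v+z+c$,

$$y=\sqrt2g+z+e,\qquad\mathbb E\|e\|_2^2\le8K+2D. \tag{3.2}$$

The function $F=\frac12\operatorname{dist}(\cdot,C)^2$ is convex, and its gradient at $\sigma g$ is $h=\sigma g-\Pi_C(\sigma g)$. Hence

$$F(-\sigma z)\ge F(\sigma g)-\sigma\langle h,z+g\rangle.$$

Since $-z$ and $g$ have the same law, taking expectations gives $\mathbb E\langle h,z+g\rangle\ge0$.

On the other hand, $y\in C$ implies $\langle h,y-\Pi_C(\sigma g)\rangle\le0$. By (3.2) and the choice of $\sigma$,

$$y-\Pi_C(\sigma g)=(z+g)+e+h.$$

It follows that $\mathbb E\|h\|_2^2\le-\mathbb E\langle h,e\rangle$, and so $\mathbb E\|h\|_2^2\le\mathbb E\|e\|_2^2$ by Cauchy–Schwarz. Now apply (3.1) and (3.2). ∎

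### 3.2. The transport regularizer

Let $\mu$ be a probability distribution with finite support $\mathcal X\subset\mathbb R^N$. For $\theta\in\mathbb R^{\mathcal X}$, define

$$\phi(y)=\max_{x\in\mathcal X}\big(\langle y,x\rangle-\theta_x\big),\qquad C_x=\{y:\phi(y)=\langle y,x\rangle-\theta_x\}.$$

There is a choice of $\theta$ with

$$\gamma(C_x)=\mu(x)\quad\text{for all }x\in\mathcal X. \tag{3.3}$$

This is the semi-discrete case of Brenier's theorem [21, 22]. To see it, minimize the convex function $\mathbb E\phi(g)+\sum_x\mu(x)\theta_x$ over $\theta$. It is invariant under adding constants and is at least $\sum_x\mu(x)\theta_x-\min_x\theta_x$, so a minimizer exists. Its partial derivatives are $\mu(x)-\gamma(C_x)$.

Fix such a $\theta$. The *transport regularizer* $\psi_\mu$ is the convex conjugate of $\phi$. It is finite on $\operatorname{conv}\mathcal X$. Since $x\in\partial\phi(y)$ for $y\in C_x$, we have $C_x\subseteq\partial\psi_\mu(x)$.

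**Theorem 3.2.** *Let $f_i:\mathbb R^N\to\mathbb R$ be a finite or countable family of convex functions, and let $\sum_ie^{-\ell_i}\le1$. Put*

$$\omega(x)=\min_i\big(\Delta(f_i,x)+\ell_i\big). \tag{3.4}$$

*Then, for every finitely supported $\mu$,*

$$\sum_x\mu(x)\,\Delta(\psi_\mu/\sigma,x)\le\sum_x\mu(x)\,\mathbb E\operatorname{dist}(g,C_x/\sigma)^2\le160\sum_x\mu(x)\,\omega(x).$$

*Proof.* The first inequality follows from $C_x\subseteq\partial\psi_\mu(x)$. For the second, note that only finitely many $\ell_i$ lie below any given bound, so (3.4) is attained at some $i(x)$. Put $B_x=\partial f_{i(x)}(x)$.

Suppose that $x\ne x'$ and $i(x)=i(x')$. By monotonicity of subdifferentials,

$$\langle u-u',x-x'\rangle\ge0\qquad\text{for all }u\in B_x+C_x,\ u'\in B_{x'}+C_{x'}.$$

So these two sets intersect within a hyperplane. Summing first over the points with a given index, and then over indices, we obtain

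$$\sum_xe^{-\ell_{i(x)}}\gamma_2(B_x+C_x)\le\sum_ie^{-\ell_i}\le1.$$

Jensen's inequality now gives

$$\sum_x\mu(x)\log\frac{\gamma_2(B_x+C_x)}{\mu(x)}\le\sum_x\mu(x)\,\ell_{i(x)}.$$

Apply Lemma 3.1 to each pair $(B_x,C_x)$, use (3.3), and average over $\mu$. The result follows because $26/\sigma^2<160$. ∎

**Remark 1.** The function $\psi_\mu$ depends only on $\mu$. Taking a family with one member and $\ell=0$ shows that $\psi_\mu/\sigma$ is within a factor 160 of *every* finite convex function in the $\mu$-average of $\Delta$.

## 4. Merged Regularizer for All Signals

We now remove the prior by a minimax argument.

### 4.1. From averages to every signal

Let $\mathcal F$ be the set of convex, $2\sqrt N$-Lipschitz functions on $\mathbb R^N$ that vanish at the origin. It is convex, and it is compact under locally uniform convergence.

**Lemma 4.1.** *For each $x$, the map $f\mapsto\Delta(f,x)$ is convex and lower semicontinuous on $\mathcal F$.*

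*Proof.* A convex combination of subgradients is a subgradient of the same combination of functions, which gives convexity. If $f^k\to f$ in $\mathcal F$, then any sequence $y^k\in\partial f^k(x)$ is bounded and its limit points lie in $\partial f(x)$. Thus $\operatorname{dist}(g,\partial f(x))\le\liminf_k\operatorname{dist}(g,\partial f^k(x))$, and Fatou's lemma applies. ∎

**Lemma 4.2.** *In the setting of Theorem 3.2, some $f\in\mathcal F$ satisfies $\sum_x\mu(x)\Delta(f,x)\le\sum_x\mu(x)(800\,\omega(x)+2)$.*

*Proof.* Up to an additive constant, take

$$f(z)=\max_{\|y\|_2\le2\sqrt N}\big(\langle y,z\rangle-\phi(\sigma y)/\sigma\big).$$

Fix $x\in\mathcal X$, and write $C=C_x/\sigma$ and $a=\mathbb E\operatorname{dist}(g,C)^2$. Every $y\in C$ with $\|y\|_2\le2\sqrt N$ attains the maximum at $z=x$, so it belongs to $\partial f(x)$.

If $a\ge N$, the Lipschitz bound gives $\Delta(f,x)\le N+4N\le5a$.

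If $a<N$, Jensen's inequality gives $\|\Pi_C0\|_2\le\sqrt a<\sqrt N$. Let $\hat g$ be the projection of $g$ onto the ball of radius $\sqrt N$. Since $\Pi_C$ is nonexpansive, $\|\Pi_C\hat g\|_2\le2\sqrt N$, and therefore

$$\operatorname{dist}(g,\partial f(x))\le\|g-\Pi_C\hat g\|_2\le\operatorname{dist}(g,C)+\|g-\hat g\|_2.$$

As $\mathbb E\|g-\hat g\|_2^2\le\operatorname{Var}\|g\|_2\le1$, we get $\Delta(f,x)\le2a+2$.

In both cases $\Delta(f,x)\le5a+2$, and Theorem 3.2 finishes the proof. ∎

**Theorem 4.3.** *Let $f_i:\mathbb R^N\to\mathbb R$ be a finite or countable family of convex functions, let $\sum_ie^{-\ell_i}\le1$, and define $\omega$ by (3.4). There is a convex $f:\mathbb R^N\to\mathbb R$ with*

$$\Delta(f,x)\le800\,\omega(x)+2\qquad\text{for all }x\in\mathbb R^N.$$

*If every $f_i$ is positively homogeneous, there is also a norm $R$ with*

$$\Delta(R,x)\le1600\,(\omega(x)+1),\qquad\|x\|_2\le R(x)\le3\sqrt N\|x\|_2\qquad\text{for all }x.$$

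*Proof.* Fix a finite set $\mathcal X$, and let

$$\mathcal U=\{a\in\mathbb R^{\mathcal X}:\text{some }f\in\mathcal F\text{ has }\Delta(f,x)\le a_x\text{ for all }x\in\mathcal X\}.$$

By Lemma 4.1 and compactness, $\mathcal U$ is nonempty, closed and convex. Suppose that it omits the vector $(800\,\omega(x)+2)_x$. Then a nonzero linear functional $\mu$ is strictly smaller at this vector than everywhere on $\mathcal U$. Since $\mathcal U$ is closed under increasing coordinates, $\mu\ge0$, and we may normalize it to a probability distribution. This contradicts Lemma 4.2.

Hence the closed sets $\{f\in\mathcal F:\Delta(f,x)\le800\,\omega(x)+2\}$, for $x\in\mathbb R^N$, have the finite intersection property. By compactness they have a common element.

For the second claim, add the functions $x\mapsto f_i(-x)$ to the family and increase all code lengths by $\log2$. The resulting cost $\tilde\omega\le\omega+\log2$ satisfies $\tilde\omega(tx)=\tilde\omega(x)$ for all $t\ne0$. Let $f\in\mathcal F$ be given by the first claim for this family.

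For $t>0$, the function $f^t(x)=f(tx)/t$ lies in $\mathcal F$ and has $\partial f^t(x)=\partial f(tx)$, so it satisfies the same bound. As $t\downarrow0$, it converges to the directional derivative $f^0$ of $f$ at the origin, which is positively homogeneous. By Lemma 4.1, the bound passes to $f^0$ and then to the seminorm $\frac12(f^0(x)+f^0(-x))$.

Define $R$ by adding $\|x\|_2$ to this seminorm. Since $\|\cdot\|_2$ is 1-Lipschitz,

$$\Delta(R,x)\le2(800\,\tilde\omega(x)+2)+2\le1600\,(\omega(x)+1).$$

The two-sided bound on $R$ follows from the Lipschitz bound in $\mathcal F$. ∎

**Remark 2.** The code length cannot be dropped. For each $x\in\{\pm1\}^N$, the function $2\sqrt N\|\cdot-x\|_2$ has $\Delta\le5$ at $x$. Now let $f$ be any finite convex function, and let $x$ maximize it over $\{\pm1\}^N$. Then $\partial f(x)$ lies in an orthant, so $\delta(f,x)\ge N/2$. This is the order of the code length $N\log2$.

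### 4.2. Comparison with the phase transition

The quantity $\Delta(f_i,x)$ depends on how $f_i$ is scaled, while the phase transition $\delta(f_i,x)$ does not. The scale can be included in the code.

**Corollary 4.4.** *For $f_i$ and $\ell_i$ as in Theorem 4.3, there is a finite convex $f$ such that, for all $i$ and $x$ with $m:=\operatorname{dist}(0,\partial f_i(x))>0$,*

$$\delta(f,x)\le C_0\big(\delta(f_i,x)+\ell_i+1+\log(1+|\log m|)\big).$$

*Proof.* Apply Theorem 4.3 to the functions $2^kf_i$, $k\in\mathbb Z$, with code lengths $\ell_i+\log(3(1+|k|)^2)$.

Fix $i$ and $x$. Let $B=\partial f_i(x)$, $y_0=\Pi_B0$ and $d=\sqrt{\delta(f_i,x)+1}$. The cone generated by $B$ is closed, so the projection of $g$ onto it has the form $ty$ with $t\ge0$ and $y\in B$. With probability at least $1/2$, both $\|g-ty\|_2\le2d$ and $\langle g,y_0\rangle\le2m$ hold. Since $\langle y,y_0\rangle\ge m^2$, on this event

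$$tm\le\langle ty,y_0\rangle/m\le2+2d\le4d.$$

Choose $k$ with $4d\le2^km<8d$. Then $ty+(2^k-t)y_0\in2^kB$, and this point is within $10d$ of $g$. By (2.2), $\Delta(2^kf_i,x)\le200d^2+5$. Finally, $|k|\le3+\log_2d+|\log_2m|$. ∎

**Remark 3.** Two further consequences of Theorem 4.3 and Lemma 2.1 are immediate. Both concern a fixed signal and Gaussian measurements.

- For any dictionary with $K$ atoms, however coherent, there is a norm that exactly recovers each combination of $k$ atoms from $O(k\log(eK/k))$ measurements. To obtain it, merge the functions $f_V$ in (2.5) over the spans of $k$ atoms.
- There is a norm that exactly recovers each $n\times n$ matrix of rank $r$ supported on an unknown $k\times k$ submatrix from $O(kr+k\log(en/k))$ measurements. For each submatrix, use (2.6) inside it and (2.5) outside it, and merge. Combinations of the usual sparsity and rank norms need order $\min(k^2,nr)$ measurements [7]. The atomic norm of [23] achieves a near-optimal count for rank-one matrices whose nonzero entries have comparable size.

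## 5. Low-Rank Plus Sparse Recovery

We return to (1.1). We first examine CPCP without incoherence, and then replace it by a merged norm.

### 5.1. CPCP for problem (1.1)

We will use the following form of weak duality:

$$\|Y\|\le1,\ \|Y\|_\infty\le\lambda\quad\Longrightarrow\quad\|L\|_*+\lambda\|S\|_1\ge\langle Y,L+S\rangle. \tag{5.1}$$

The next lemma lets CPCP split a rank-one matrix into a full-rank part and a fully dense part.

**Lemma 5.1.** *For each power of two $K$, there are $K\times K$ matrices $H$, $P$ and $X$ such that $H$ is a Hadamard matrix, $P$ is positive definite, $X$ has rank one, and $\operatorname{sgn}(X-PH)=H$.*

*Proof.* We first construct $H$, with rows $h_l$, and row vectors $y$ and $y_l\in\operatorname{span}(h_1,\dots,h_{l-1})$ such that $\operatorname{sgn}(y-y_l)=h_l$ for all $l$. For $K=1$, take $H=y=1$ and $y_1=0$.

To pass from $K$ to $2K$, list the rows $h_l\otimes(1,1)$ followed by the rows $h_l\otimes(1,-1)$. For small $t>0$, put

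$$y'=y\otimes(1,1)+t\,y\otimes(1,-1),\qquad y'_l=y_l\otimes(1,1),\qquad y'_{K+l}=y\otimes(1,1)+t\,y_l\otimes(1,-1).$$

The span conditions hold because the $h_l$ span $\mathbb R^K$. The sign conditions hold because $y'-y'_l=(y-y_l)\otimes(1,1)+O(t)$ and $y'-y'_{K+l}=t(y-y_l)\otimes(1,-1)$.

Thus $\operatorname{sgn}(\mathbf 1y-EH)=H$ for some strictly lower triangular $E$. Fix $\beta>0$ so small that this remains true with $E+\beta I$ in place of $E$. Let

$$D=\operatorname{diag}(z,z^2,\dots,z^K),\qquad X=D\mathbf 1y,\qquad P=\beta D+DE+E^\top D.$$

As $z\downarrow0$, we have $D^{-1/2}PD^{-1/2}\to\beta I$ and $D^{-1}P\to E+\beta I$. So for small $z$, the matrix $P$ is positive definite and $X-PH=D(\mathbf 1y-D^{-1}PH)$ has sign pattern $H$. ∎

**Theorem 5.2.** *Consider (1.2) with $b=\mathcal A[M_0]$.*

*(a) Let $n$ be a power of two and $\lambda=n^{-1/2}$. There is a rank-one $M_0$ such that, for every linear $\mathcal A$ with $p\le n^2-2$, some minimizer has $L+S\ne M_0$.*

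*(b) For every $n\ge16$ and $\lambda>0$, there is $M_0\in\mathcal M(1,n)$ such that, for Gaussian $\mathcal A$ with $p<n^{3/2}/32$, almost surely no minimizer has $L+S=M_0$.*

*(c) There is $c>0$ such that, for all large powers of two $n$, some $M_0\in\mathcal M(r,s)$ with $nr+s\le n^{2-c}$ has the following property. For Gaussian $\mathcal A$, with probability at least $1-4p/n^2$, every minimizer for every $\lambda$ has $\|L+S-M_0\|_F\ge\frac12\|M_0\|_F$.*

*Proof.* (a) Use Lemma 5.1 with $K=n$, and set $M_0=X$, $L=PH$, $S=X-PH$ and $Y=\lambda H$. Equality holds in (5.1), so $(L,S)$ is an optimal decomposition of $M_0$. Choose a nonzero $Z\in\ker\mathcal A\cap H^\perp$, small enough that $\operatorname{sgn}(S+Z)=H$. The pair $(L,S+Z)$ is feasible and has the same objective value. Either it is a minimizer, or no decomposition of $M_0$ is one.

(b) Given a power of two $K$ and an integer $a\ge1$, let $q=\lfloor1/(\lambda^2Ka)\rfloor$, and define $\nu\in[0,\lambda)$ by $Ka(q\lambda^2+\nu^2)=1$. Let $W$ be the $a\times(q+1)$ matrix whose rows all equal $(\lambda,\dots,\lambda,\nu)$, and let $W'$ be $W$ with its last column set to zero. Put

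$$Y=H\otimes W,\qquad L=PH\otimes W,\qquad S=(X-PH)\otimes W'.$$

Then $\|Y\|=1$, $\|Y\|_\infty\le\lambda$, $\langle Y,L\rangle=\operatorname{tr}P=\|L\|_*$ and $\langle Y,S\rangle=\lambda\|S\|_1$. So $(L,S)$ is an optimal decomposition of $M_0=L+S$. This matrix differs from the rank-one matrix $X\otimes W$ in at most $K^2a$ entries.

Set $a=\lceil2/(\lambda^2n)\rceil$. If $a\le n$, let $K$ be the largest power of two with $K^2a\le n$. Then $Ka\le n$ and $K(q+1)\le n/2+\sqrt n\le n$, so padding with zeros gives $M_0\in\mathcal M(1,n)$. We now choose a subspace $\mathcal V$ in each of three cases.

- If $a=1$, let $\mathcal V$ consist of the matrices supported on the first $K$ rows. Then $\dim\mathcal V\ge n^{3/2}/2$. These rows of $L$ are independent, so $\|\cdot\|_*$ is differentiable at $L$ along $\mathcal V$.
- If $2\le a\le n$, let $\mathcal V$ be the support space of $S$. Here $a\le4/(\lambda^2n)$, so $q\ge\lfloor n/(4K)\rfloor\ge\sqrt n/8$. Thus $\dim\mathcal V=K^2aq\ge n^{3/2}/32$.
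- If $a>n$, then $\lambda<\sqrt2/n$. Take instead $L=0$, let $M_0=S$ be an all-ones block of side $\lfloor n/2\rfloor$, and put $Y=\lambda S$. Equality again holds in (5.1). Let $\mathcal V$ be the support space of $S$.

In every case $p<\dim\mathcal V$. Also, as $L$ (in the first case) or $S$ (in the others) moves along $\mathcal V$, the objective has gradient $\mathcal P_{\mathcal V}Y\ne0$. Almost surely this gradient is outside the span of the $p$ sensing matrices projected onto $\mathcal V$. Hence some $Z\in\mathcal V\cap\ker\mathcal A$ has $\langle Y,Z\rangle<0$. A small step along $Z$ gives a feasible pair that is strictly better than every decomposition of $M_0$.

(c) Let $M_0$ be the Walsh–Hadamard matrix. Alman and Williams [24] prove that, for each small $\epsilon>0$, there is $\epsilon'>0$ such that $M_0\in\mathcal M(n^{1-\epsilon'},n^{1+\epsilon})$ for large $n$.

Put $\beta=\min(\lambda,n^{-1/2})$. Every matrix $Z$ has a decomposition, namely $(Z,0)$ or $(0,Z)$, with objective at most $\beta n\|Z\|_F$. Let $Z$ be the projection of $M_0$ onto the span of the sensing matrices, which is feasible. Applying (5.1) with $Y=\beta M_0$ shows that every minimizer satisfies $\langle M_0,L+S\rangle\le n\|Z\|_F$. Since $\|M_0\|_F=n$, this gives $\|L+S-M_0\|_F\ge n-\|Z\|_F$. Finally, $\mathbb E\|Z\|_F^2\le p$, and Markov's inequality applies. ∎

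**Remark 4.** The matrices built from Lemma 5.1 have entries of widely different sizes. Parts (a) and (b) concern exact recovery only, while part (c) gives a large error.

### 5.2. The merged norm: combining regularizers over all supports

We use three families of positively homogeneous convex functions. Throughout, $n\ge2$, $1\le r\le n$ and $1\le s\le n^2$. A set of entries $\Omega$ is identified with the space of matrices supported on it.

**Tiling the uncorrupted entries.** The first family ignores $\Omega$ and applies the nuclear norm to rectangles that tile its complement. The tiling resembles those used for hierarchical matrices [25].

**Lemma 5.3.** *For each $\Omega$ there is a seminorm $f_\Omega$ such that*

$$\Delta(f_\Omega,L_0+S_0)\le C_0\,r(n+|\Omega|)\log n$$

*whenever $\operatorname{rank}(L_0)\le r$ and $S_0\in\Omega$.*

*Proof.* Arrange the rows as the leaves of a binary tree of height $h=\lceil\log_2n\rceil$, and identify each node with the set $I$ of rows below it. Let $J_I$ be the set of columns $j$ for which $I$ is a maximal node with $(I\times\{j\})\cap\Omega=\emptyset$. The rectangles $I\times J_I$ partition the complement of $\Omega$.

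A column with no entries in $\Omega$ belongs to one set $J_I$. A column with $k\ge1$ such entries belongs to at most $hk$ of them, because each of its maximal nodes is the sibling of a node on a path from the root to one of those entries. Therefore

$$\sum_I(|I|+|J_I|)\le n(h+1)+n+h|\Omega|.$$

Summing over the nonempty rectangles, define

$$f_\Omega(X)=\sum_I\big(\sqrt{|I|}+\sqrt{|J_I|}\big)\|X_{I\times J_I}\|_*.$$

The matrix $L_0+S_0$ has rank at most $r$ on each rectangle. The squared distance in (1.3) splits over the rectangles and $\Omega$. By (2.6), its expectation is at most $|\Omega|+4r\sum_I(|I|+|J_I|)$. ∎

**Prescribing the certificate on the support.** The second family fixes the values of a dual certificate on $\Omega$. For $k\ge1$, let $\mathcal Y_{\Omega,k}$ be a $2^{-k}$-net of $\{\mathcal P_\Omega Z:\|Z\|\le1\}$ in the Frobenius norm, chosen inside that set. By the volume bound, we may assume that it has at most $(3\sqrt n\,2^k)^{|\Omega|}$ elements. For $Y\in\mathcal Y_{\Omega,k}$, define

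$$f_{\Omega,Y}(X)=16\sqrt n\,\max\{\langle Z,X\rangle:\|Z\|\le1,\ \mathcal P_\Omega Z=Y\}.$$

Given $(L_0,S_0)$, let $T$ be the tangent space at $L_0$, let $\Omega$ be the support of $S_0$, and put

$$\kappa=\big(1-\|\mathcal P_\Omega\mathcal P_T\|^2\big)^{-1/2}. \tag{5.2}$$

This number is finite exactly when $T\cap\Omega=\{0\}$, which is the transversality condition of [2].

**Lemma 5.4.** *Let $\operatorname{rank}(L_0)\le r$, $|\Omega|\le s$ and $\kappa<\infty$, and put $k=\lceil\log_2(2\kappa)\rceil$. Then some $Y\in\mathcal Y_{\Omega,k}$ satisfies $\Delta(f_{\Omega,Y},L_0+S_0)\le C_0(nr+s)$.*

*Proof.* Write $L_0=U\Sigma V^\top$, and choose $Y$ within $1/(2\kappa)$ of $\mathcal P_\Omega(UV^\top)$. On $\Omega$ we have $\mathcal P_\Omega\mathcal P_{T^\perp}\mathcal P_\Omega\succeq\kappa^{-2}I$. So there is $W_0\in T^\perp$ with $\mathcal P_\Omega(UV^\top+W_0)=Y$ and $\|W_0\|_F\le1/2$.

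Let $G$ be a standard Gaussian matrix, and let $G'$ be its projection onto $(T+\Omega)^\perp$. By Jensen's inequality, $\mathbb E\|G'\|\le\mathbb E\|G\|\le2\sqrt n$. Hence, with probability at least $1/2$,

$$\|G'\|\le8\sqrt n\qquad\text{and}\qquad\|G-G'\|_F\le2\sqrt{2nr+s}.$$

On this event, $Z=UV^\top+W_0+G'/(16\sqrt n)$ is feasible in the definition of $f_{\Omega,Y}$. At $X=L_0+S_0$ it attains $\|L_0\|_*+\langle Y,S_0\rangle$, which is the largest possible value. Thus $16\sqrt nZ$ is a subgradient. Its distance from $G$ is at most $2\sqrt{2nr+s}+16\sqrt n(\sqrt r+\frac12)$, and (2.2) applies. ∎

**Covering the model.** The third family comes from nets of $\mathcal M(r,s)$. Since $L_0$ and $S_0$ may be much larger than their sum, we cannot cover them separately, and we count sign patterns instead.

**Lemma 5.5.** *For $k\ge1$, the set $\{M\in\mathcal M(r,s):\|M\|_F=1\}$ contains a $2^{-k}$-net $\mathcal X_{r,s,k}$ with $\log|\mathcal X_{r,s,k}|\le C_0(nr+s)(k+\log n)$.*

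*Proof.* Fix one of the at most $n^{2s}$ supports of size $s$. The entries of $M=AB^\top+S$ are polynomials of degree at most two in $d=2nr+s$ variables. Put $Q=n2^k$, and consider the $m=(2Q+1)n^2\ge d$ polynomials $M_{ij}-a/Q$, where $a\in\mathbb Z$ and $|a|\le Q$.

Warren's theorem, in the form given in [26], states that $m\ge d$ real polynomials of degree at most two in $d$ variables have at most $(16em/d)^d$ sign patterns in $\{-,0,+\}^m$. Two unit matrices with the same pattern differ by at most $1/Q$ in each entry, and so by at most $2^{-k}$ in Frobenius norm. Keep one unit matrix for each support and each pattern that has one. ∎

**Theorem 5.6.** *For each $n\ge2$ there is a norm $R$ on $\mathbb R^{n\times n}$ with the following properties, for all $1\le r\le n$ and $1\le s\le n^2$. Let $\mathcal A$ be Gaussian, and let $\widehat M$ denote any solution of (1.5) for the data (1.1).*

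*(i) Fix $M_0\in\mathcal M(r,s)$. If $p\ge C_0\,r(n+s)\log n$, then $\|\widehat M-M_0\|_F\le5\eta$ with probability at least $1-e^{-p/32}$.*

*(ii) The same conclusion holds if $p\ge C_0(nr+s\log(n\kappa))$, where $\kappa$ is given by (5.2) for some decomposition of $M_0$ with $\operatorname{rank}(L_0)\le r$ and $\|S_0\|_0\le s$.*

*(iii) Let $0<\varepsilon<1$ and $p\ge C_0(nr+s)\log(n/\varepsilon)$. With probability at least $1-2e^{-p/64}$, simultaneously for all $M_0\in\mathcal M(r,s)$ and all $\xi$ and $\eta$ as in (1.1),*

$$\|\widehat M-M_0\|_F\le5\eta+\varepsilon\|M_0\|_F.$$

*Proof.* Apply Theorem 4.3, with $N=n^2$, to all the functions $f_\Omega$, all $f_{\Omega,Y}$ with $Y\in\mathcal Y_{\Omega,k}$, and all $f_{\operatorname{span}(X)}$ with $X\in\mathcal X_{r,s,k}$. Assign code lengths by adding whichever of the following charges apply:

- $\log3$ for the choice of family;
- $(|\Omega|+1)\log(2n^2)$ for $\Omega$;
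- $k\log2$ for $k$;
- $3\log n$ for the pair $(r,s)$;
- the logarithm of the size of a net for one of its elements.

For each kind of choice, the weights $e^{-\text{charge}}$ sum to at most one. Hence $\sum_ie^{-\ell_i}\le1$. Let $R$ be the resulting norm.

By Lemma 5.3, $\Delta(R,M_0)\le C_0\,r(n+s)\log n$. By Lemma 5.4, $\Delta(R,M_0)\le C_0(nr+s\log(n\kappa))$. Parts (i) and (ii) now follow from Lemma 2.1.

For (iii), let $k$ be the least integer with $\zeta:=2^{-k}\le\varepsilon/(22n^2)$. By (2.5) and Lemma 5.5, both $\log|\mathcal X_{r,s,k}|$ and $\Delta(R,X)$, for $X\in\mathcal X_{r,s,k}$, are $O((nr+s)\log(n/\varepsilon))$. A union bound shows that (2.1) holds for $R$ at every point of this net with probability at least $1-e^{-p/64}$. Also, $\|\mathcal A\|\le n+2\le2n$ with probability at least $1-e^{-p/2}$. Assume that both events occur.

If $M_0=0$, then $\widehat M=0$. Otherwise, rescale so that $\|M_0\|_F=1$. Choose a net point $X$ within $\zeta$ of $M_0$, and put $X'=(R(M_0)/R(X))X$. Since $\|\cdot\|_F\le R\le3n\|\cdot\|_F$, we have $\|X'-M_0\|_F\le4n\zeta$. Moreover $R(\widehat M)\le R(M_0)=R(X')$, so by homogeneity (2.1) applies to $\widehat M-X'$. Therefore

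$$\|\widehat M-M_0\|_F\le4n\zeta+2.5\,(2\eta+8n^2\zeta)\le5\eta+22n^2\zeta\le5\eta+\varepsilon.\qquad∎$$

**Remark 5.** The set $\mathcal M(r,s)$ contains subspaces of dimensions $nr$ and $s$, so order $nr+s$ measurements are necessary. For the three examples in Theorem 5.2, the norm $R$ needs $O(n)$, $O(n\log n)$ and $O(n^{2-c}\log n)$ measurements, respectively. The last figure is for inverse-polynomial relative error.

## 6. Discussion

We have shown that, for Gaussian measurements, convex regularizers can be merged at the price of a code length and a universal constant. For recovering a low-rank plus sparse sum, this separates the limits of CPCP from the limits of convexity. CPCP can fail on a matrix of rank one, while another norm handles every matrix in the model with no incoherence assumption and no knowledge of $r$ or $s$.

Three questions remain open. The first is whether exact recovery of every matrix in $\mathcal M(r,s)$ is possible from $O(nr+s\log n)$ measurements by a convex program. Theorem 5.6 pays for exactness with either a factor of $r$ or a term in $\log\kappa$. The second is whether parts (i) and (ii) can hold for all matrices at once.

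The third question is computational. A Frank–Wolfe method in the spirit of [1] would need to minimize linear functions over the unit ball of $R$, and our proof supplies no such oracle. It would be valuable to know which families admit a merged regularizer for which this step is tractable.
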